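\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{remk}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Rank Loss under Random Row Scaling:\\ A Proof by One Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several real matrices of full column rank are placed side by side, and every row of every matrix is multiplied by its own random coefficient, the coefficients having a joint density. Naderializadeh, El Gamal and Avestimehr characterized when the result loses a prescribed amount of rank almost surely. We give a short, self-contained proof of their theorem. Its hard direction follows from differentiating a linear dependency among the rows with respect to one coefficient. No determinant expansion, matroid, matching or general position argument is needed. The underlying rank formula is classical, and our contribution is the proof.
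\end{abstract}

\section{Introduction}

Let $B_1,\ldots,B_K$ be real matrices, where $B_i$ has $n$ rows and $m_i$ linearly independent columns. Let $\Lambda_1,\ldots,\Lambda_K$ be diagonal matrices whose $nK$ diagonal entries are jointly continuous random variables. The rank of the ensemble
\[
B_D=[\Lambda_1B_1\quad\Lambda_2B_2\quad\cdots\quad\Lambda_KB_K]
\]
cannot exceed $R=\min(\sum_i m_i,n)$. For which $B_1,\ldots,B_K$ does it almost surely fall short of $R$ by at least $\tau$?

The question comes from wireless networks in which transmitters do not know the channel gains. There $B_i$ is a precoder, $\Lambda_i$ is a time-varying channel, and a loss of rank means that interfering signals align at a receiver. Naderializadeh, El Gamal and Avestimehr \cite{NEA} answered it in terms of how the column spans of the $B_i$ meet the coordinate subspaces of $\mathbb{R}^n$. Their proof expands the minors of $B_D$, translates the outcome into subspace intersections, constructs and dualizes a family of matroids, and then applies the matroid union theorem and Hall's theorem.

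In this paper, we prove the same theorem directly. In the first step, the random coefficients are replaced by indeterminates. In the second step, we set aside the rows that occur in no linear dependency, and differentiate the dependencies among the others. The product rule shows that the span of these other rows contains each of their $K$ blocks separately, and this determines the rank. In the last step, the resulting formula is applied to each selection of $R$ columns. Beyond elementary linear algebra and the product rule, we use only that a nonzero polynomial vanishes on a set of measure zero.

Several earlier results contain the rank formula of the second step. It can be deduced from the defect form of Rado's theorem on independent transversals \cite{rado}, of which another proof is given in \cite{geelensun}. It also follows from Lov\'asz's theorem on matrix spaces spanned by rank-one matrices \cite{lovasz89}. The recent survey of Weaver \cite{weaver} obtains the latter from matroid intersection, or from a sketched double induction, and handles the defect by adding dummy dimensions. The closest statement is Lov\'asz's formula for the rank of points in general position on given subspaces \cite{lovasz77}, as presented in \cite[Theorem 2.1]{tanigawa} and \cite[Theorem 1.7]{raz}. Quoting any of these results shortens the argument of \cite{NEA}, but the quoted result then carries the hard direction. A complete proof along these lines must either establish a combinatorial min--max theorem, or establish Lov\'asz's formula and verify that random rows are in general position. Here that work is done by the single identity \eqref{eq:key}.

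The ideas that we combine also have precedents. Edmonds \cite{edmonds} treated the K\"onig--Hall theorem, which corresponds to the case where all $m_i=1$, through linear dependencies in a matrix of indeterminates. Separating the rows whose deletion lowers the rank (the coloops, in matroid language) is a standard device, used for instance by Geelen \cite{geelen}. Differentiating a kernel relation is the usual way to find the tangent space to the matrices of a given rank, and a related first-order argument goes back to Flanders \cite{flanders}. We have not seen these ideas combined as below. However, we have not examined the original proofs in \cite{lovasz77} and \cite{geelensun}, and they may well share our choice of rows.

\section{Problem Formulation and Main Result}

For $i\in[K]=\{1,\ldots,K\}$, let $B_i\in\mathbb{R}^{n\times m_i}$ have full column rank, and let $\Lambda_i=\operatorname{diag}(\lambda_{i1},\ldots,\lambda_{in})$. The $nK$ coefficients $\lambda_{ij}$ are jointly continuous, that is, they have a joint density. They need not be independent. Put $m=\sum_i m_i$ and $R=\min(m,n)$, and let $\tau$ be a positive integer.

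\textbf{Notation:} We keep the notation of \cite{NEA}. The column span of $B_i$ is $\mathcal{B}_i$, and the span of its columns indexed by $Y_i\subseteq[m_i]$ is $\mathcal{B}_{i,*,Y_i}$. A block may have no columns, in which case its span is $\{0\}$. For $J\subseteq[n]$, the \emph{sparse subspace} $\mathcal{S}_J$ consists of the vectors of $\mathbb{R}^n$ that vanish outside $J$.

\begin{thm}[{\cite[Theorem 1]{NEA}}]\label{thm:main}
Under these assumptions, the condition
\begin{equation}
\rank B_D\le R-\tau\quad\text{almost surely}\tag{C1}\label{eq:C1}
\end{equation}
holds if and only if
\begin{equation}
\forall\, Y_i\subseteq[m_i],\ i\in[K],\text{ with }\sum_{i=1}^K|Y_i|=R,\quad
\exists\, J\subseteq[n]:\ \sum_{i=1}^K\dim(\mathcal{S}_J\cap\mathcal{B}_{i,*,Y_i})\ge|J|+\tau.
\tag{C2}\label{eq:C2}
\end{equation}
\end{thm}

\begin{ex}\label{ex:one}
Take $n=3$. Let $B_1$ have the columns $(1,0,0)^T$ and $(0,1,1)^T$, and let $B_2=(1,0,0)^T$. Then $R=m=3$, so all columns are selected in \eqref{eq:C2}. Both column spans contain the line $\mathcal{S}_{\{1\}}$. Hence $J=\{1\}$ certifies a rank loss of $\tau=1$.
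\end{ex}

\begin{remk}
The distribution enters only through the following property: a nonzero real polynomial in the $\lambda_{ij}$ is almost surely nonzero. This is also the property used in \cite{NEA}. Our proof applies to every distribution that has it, including that of independent coefficients without atoms.
\end{remk}

\section{Proof of the Main Result}

\subsection{Step 1: Passing to Indeterminates}

Let $\mathbb{F}$ be the field of real rational functions in $nK$ indeterminates $x_{ij}$. Let $A$ be the $n\times m$ matrix over $\mathbb{F}$ obtained from $B_D$ by writing $x_{ij}$ in place of $\lambda_{ij}$.

\begin{lem}\label{lem:generic}
Almost surely, $\rank B_D=\rank A$.
\end{lem}

\begin{proof}
The minors of $A$ are finitely many polynomials, and their values at $(\lambda_{ij})$ are the minors of $B_D$. A nonzero polynomial vanishes only on a set of Lebesgue measure zero. Hence, almost surely, the same minors are nonzero in both matrices.
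\end{proof}

\subsection{Step 2: Differentiating a Row Dependency}

\begin{lem}\label{lem:rank}
The rank of $A$ over $\mathbb{F}$ is
\begin{equation}\label{eq:formula}
\rank A=\min_{J\subseteq[n]}\Bigl(|J|+m-\sum_{i=1}^K\dim(\mathcal{S}_J\cap\mathcal{B}_i)\Bigr).
\end{equation}
\end{lem}

\begin{proof}
Let $b_{ij}\in\mathbb{R}^m$ be the row vector that has the $j$th row of $B_i$ in block $i$ and zeros in the other blocks. The $j$th row of $A$ is then
\[
a_j=\sum_{i=1}^K x_{ij}\,b_{ij}.
\]
For $J\subseteq[n]$, put $W_J=\spn_{\mathbb{F}}\{b_{ij}: i\in[K],\ j\notin J\}$. Deleting the coordinates in $J$ is a linear map on $\mathcal{B}_i$ with kernel $\mathcal{S}_J\cap\mathcal{B}_i$, so the rows of $B_i$ outside $J$ have rank $m_i-\dim(\mathcal{S}_J\cap\mathcal{B}_i)$. Different blocks use disjoint coordinates, and a real matrix has the same rank over $\mathbb{F}$ as over $\mathbb{R}$. Thus $\dim W_J=m-\sum_i\dim(\mathcal{S}_J\cap\mathcal{B}_i)$, and we must show that
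\[
\rank A=\min_{J\subseteq[n]}\,(|J|+\dim W_J).
\]
For every $J$, the rows $a_j$ with $j\notin J$ lie in $W_J$, so $\rank A\le|J|+\dim W_J$.

To attain equality, call a relation $\sum_k y_ka_k=0$ with $y\in\mathbb{F}^n$ a \emph{dependency}, and define
\[
J^*=\{j\in[n]: y_j=0\text{ in every dependency}\},\qquad
V=\spn_{\mathbb{F}}\{a_k:k\notin J^*\}\subseteq W_{J^*}.
\]
By this definition, the rows indexed by $J^*$ are linearly independent modulo $V$. Hence $\rank A=|J^*|+\dim V$.

Now fix $i\in[K]$ and $j\notin J^*$. There is a dependency $\sum_{k\notin J^*}y_ka_k=0$ with $y_j\ne0$. This is an identity of rational functions, so we may differentiate it with respect to $x_{ij}$. Since $\partial a_j/\partial x_{ij}=b_{ij}$ and no other row involves $x_{ij}$, we get
\begin{equation}\label{eq:key}
y_j\,b_{ij}=-\sum_{k\notin J^*}\frac{\partial y_k}{\partial x_{ij}}\,a_k.
\end{equation}
The right side lies in $V$, and so $b_{ij}\in V$. Therefore $V=W_{J^*}$, and $\rank A=|J^*|+\dim W_{J^*}$.
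\end{proof}

\begin{ex}
In Example~\ref{ex:one}, the rows of $A$ are $a_1=(x_{11},0,x_{21})$, $a_2=(0,x_{12},0)$ and $a_3=(0,x_{13},0)$. Every dependency is a multiple of $x_{13}a_2-x_{12}a_3=0$, so $J^*=\{1\}$. Differentiating this relation with respect to $x_{12}$ gives $x_{13}b_{12}=a_3$, which is \eqref{eq:key}.
\end{ex}

\subsection{Step 3: Selecting $R$ Columns}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $Y=(Y_1,\ldots,Y_K)$ with $Y_i\subseteq[m_i]$ and $\sum_i|Y_i|=R$, let $A_Y$ consist of the corresponding $R$ columns of $A$. Since $\rank A\le R\le m$, a maximal independent set of columns of $A$ can be enlarged to a set of exactly $R$ columns. Thus $\rank A=\max_Y\rank A_Y$. By Lemma~\ref{lem:generic}, \eqref{eq:C1} therefore holds if and only if $\rank A_Y\le R-\tau$ for every $Y$.

The selected columns of each $B_i$ are independent, so Lemma~\ref{lem:rank} applies to them and gives
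\[
\rank A_Y=\min_{J\subseteq[n]}\Bigl(|J|+R-\sum_{i=1}^K\dim(\mathcal{S}_J\cap\mathcal{B}_{i,*,Y_i})\Bigr).
\]
This is at most $R-\tau$ exactly when some $J$ satisfies the inequality in \eqref{eq:C2}.
\end{proof}

\section{Application to Locating the Aligned Interference}

In the wireless setting, the rows are time slots and the column span $\mathcal{B}_D$ of $B_D$ is the interference space. Converse arguments need to know which slots the interference fills completely (compare \cite[Lemma 7]{NEA}). The set $J^*$ of Step 2 identifies these slots, and it also allows the two quantifiers in \eqref{eq:C2} to be exchanged.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item Almost surely, $\mathcal{S}_{J^*}$ is the largest sparse subspace contained in $\mathcal{B}_D$.
\item If \eqref{eq:C1} holds, then $J=J^*$ satisfies the inequality in \eqref{eq:C2} for every selection of $R$ columns.
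\end{enumerate}
\end{cor}

\begin{proof}
For a matrix over any field, three properties of an index $j$ are equivalent: the $j$th unit vector lies in the column span; every row dependency has $y_j=0$; and deleting row $j$ lowers the rank. By the proof of Lemma~\ref{lem:generic}, the last property almost surely holds for the same indices in $A$ and in $B_D$. This gives the first part.

For the second part, $J^*$ attains the minimum in \eqref{eq:formula}, so \eqref{eq:C1} implies
\[
\sum_{i=1}^K\dim(\mathcal{S}_{J^*}\cap\mathcal{B}_i)=|J^*|+m-\rank A\ge|J^*|+\tau+(m-R).
\]
Selecting $R$ columns means deleting $m-R$ of them, and each deletion lowers the left side by at most one.
\end{proof}

\section{Conclusion}

We proved the rank loss criterion of \cite{NEA} at full strength without appealing to a combinatorial min--max theorem. The certificate of rank loss is the set of rows that take part in no linear dependency, and one application of the product rule shows that it is optimal.

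\end{document}
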